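\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\boldsymbol{X}}
\newcommand{\Y}{\boldsymbol{Y}}
\newcommand{\Z}{\boldsymbol{Z}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{Pointwise Information Inequalities for Idealised\\
Lempel-Ziv Compression with Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The description lengths of idealised Lempel-Ziv coding with side information
are logarithms of conditional recurrence times. The question of which laws of
entropy they obey beyond first order is examined, for stationary and ergodic
finite-alphabet processes with no mixing assumptions. For source-side
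information pairs, three inequalities are shown to hold almost surely up to
$O(\log n)$ bits, where $n$ is the blocklength. One of them is half of the
chain rule. Any linear inequality not implied by these three and by
non-negativity fails infinitely often, for some pair, by any prescribed $o(n)$
amount. The corresponding problem for any number of processes is reduced
exactly to one about the entropies of finitely many random variables.
Finally, it is shown that side information can lengthen the description at
\emph{all} large blocklengths, and the possible size of this loss is
determined. In particular, a loss of $n/(\log^*n)^\theta$ bits is possible if
and only if $\theta>1$, and it can then be caused by fair coin flips
independent of the source.
\end{abstract}

\section{Introduction}

Much of the use of entropy in data compression rests on a few rules:
Conditioning reduces entropy, entropy is subadditive, and a pair costs the
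same whether it is described at once or in two stages \cite{CT}. Kolmogorov
complexity obeys exactly the same linear inequalities as entropy, up to
logarithmic terms \cite{HRSV}. When compression is used to measure
similarity, rules of this kind are postulated for the compressor \cite{CV}.

In this work we ask which of these rules are obeyed by the idealised
Lempel-Ziv (LZ) code with side information studied by Gavalakis and
Kontoyiannis \cite{GK}. Let $(\X,\Y)$ be a stationary and ergodic source-side
information pair on finite alphabets. The encoder and decoder share the past
of both processes, and the string $Y_1^n$. The encoder goes back through the
earlier appearances of $Y_1^n$ until it finds one accompanied by $X_1^n$, and
sends the number $\R_n(\X|\Y)$ of appearances examined. This takes about
$\log\R_n(\X|\Y)$ bits. Without side information, the same scheme sends the
ordinary recurrence time $\R_n(\X)$ \cite{Willems,WZ}. Can side information
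make the description longer? And is there a chain rule,
$$\log\R_n(\X,\Y)\approx\log\R_n(\Y)+\log\R_n(\X|\Y)\,?$$

Earlier work gives two partial answers. Each description length, divided by
$n$, converges almost surely (a.s.) to the corresponding entropy rate
\cite{WZ,OW,JB}, so every rule holds up to $o(n)$ bits. And when the
processes involved are well approximated by Markov chains, each description
length is within $O(\log n)$ bits of the corresponding information density
\cite{K98,GK}, so the rules above hold to that accuracy. For general ergodic
processes the second argument is not available. Indeed, the appearances of a
string may be strongly clustered \cite{DL}, and no universal code has a
redundancy rate valid for all such processes \cite{Shields}.

Our aim is to find what remains true, beyond first order, under ergodicity
alone. In Section~\ref{s:pairs} we show that, with probability~1,
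\begin{align*}
\log\R_n(\Y)+\log\R_n(\X|\Y)&\leq\log\R_n(\X,\Y)+O(\log n),\\
\log\R_n(\X)+\log\R_n(\Y|\X)&\leq\log\R_n(\X,\Y)+O(\log n),\\
\log\R_n(\X|\Y)+\log\R_n(\Y|\X)&\leq\log\R_n(\X,\Y)+O(\log n).
\end{align*}
In Section~\ref{s:complete} we show that, apart from non-negativity, this list
is complete. More generally, for $k$ processes, Theorem~\ref{t:cone}
identifies a cone $\Gamma_k$, defined in terms of entropy, such that the vector
of all conditional description lengths stays within $O(\log n)$ of $\Gamma_k$.
For a suitable process, it also approaches every point of $\Gamma_k$ on any
given scale strictly between $\log n$ and $n$. This is an analogue, for
recurrence times, of the theorem of Hammer, Romashchenko, Shen and
Vereshchagin \cite{HRSV}, although the cone is different. Its proof borrows the
ideas of splitting a set into almost uniform parts \cite{ANSTV} and of
realising entropies by type classes \cite{CY}.

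The examples in Section~\ref{s:complete} have zero entropy, and they are only
shown to misbehave along a sparse sequence of blocklengths.
Section~\ref{s:cost} is concerned with failures that persist for all large
$n$. Here there turns out to be a universal rate. Let,
\begin{equation}\label{eq:tower}
T_0=1,\qquad T_{j+1}=2^{T_j},\qquad \log^*n=\min\{j:T_j\geq n\}.
\end{equation}
Theorem~\ref{t:star} states that, for a positive nonincreasing sequence
$\{\epsilon_n\}$, there is a stationary and ergodic pair with,
$$\log\R_n(\X|\Y)\geq\log\R_n(\X)+n\epsilon_n,\qquad\mbox{eventually a.s.},$$
if and only if $\sum_j\epsilon_{T_j}<\infty$. The source can be taken to have
positive entropy, and the side information to be independent fair coin flips.
The same criterion governs the failure of the chain rule.

The two longer proofs are deferred to the appendices.

\section{Pointwise Inequalities}

\subsection{Preliminaries}

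All processes are two-sided, have finite alphabets, and are jointly stationary
and ergodic. We write $Z_i^j=(Z_i,\ldots,Z_j)$ and $\log=\log_2$, and $q\geq2$
denotes an integer bound on the size of the joint alphabet of the processes
under discussion.

\begin{definition}[Recurrence times]
For a given blocklength $n$, a lag $r\geq1$ is a {\em $\Z$-match} if
$Z_{1-r}^{n-r}=Z_1^n$. The {\em recurrence time} $\R_n(\Z)$ is the smallest
$\Z$-match. The {\em conditional recurrence time} $\R_n(\X|\Y)$ is the number
of $\Y$-matches among the lags $1,\ldots,\R_n(\X,\Y)$.
\end{definition}

This agrees with the definition in \cite{GK}, and $\R_n(\X|\Y)=\R_n(\X)$ when
$\Y$ is constant. The {\em block at time $t$} is $Z_{t+1}^{t+n}$, and $\R_n^t$
denotes a recurrence time computed for this block.

We use Kac's theorem \cite{Kac} in two forms. Given $Z_1^n$, the $\nu$th
smallest $\Z$-match has mean $\nu/P(Z_1^n)$. And by its conditional version
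\cite{JB}, \cite[Theorem~3.2]{GK},
\begin{equation}\label{eq:kac}
\E[\R_n(\X|\Y)\,|\,X_1^n,Y_1^n]=\frac{1}{P(X_1^n|Y_1^n)}.
\end{equation}
In particular, all our recurrence times have mean at most $q^n$, so that,
\begin{equation}\label{eq:S}
\PP[\R_n(\Z)\geq2^S]\leq n^{-2},\qquad\mbox{where }\;
S=S_n=\lceil n\log q+2\log n\rceil.
\end{equation}

\subsection{Source-side information pairs}
\label{s:pairs}

Our first result compares recurrence times directly with each other, without
passing through probabilities of strings.

\begin{theorem}\label{t:three}
Suppose $(\X,\Y)$ is a stationary and ergodic pair, and $\{c_n\}$ satisfies
$\sum_nn2^{-c_n}<\infty$. Then, eventually a.s.:
\begin{align*}
(i)&&\log\R_n(\Y)+\log\R_n(\X|\Y)&\leq\log\R_n(\X,\Y)+c_n,\\
(ii)&&\log\R_n(\X)+\log\R_n(\Y|\X)&\leq\log\R_n(\X,\Y)+c_n,\\
(iii)&&\log\R_n(\X|\Y)+\log\R_n(\Y|\X)&\leq\log\R_n(\X,\Y)+c_n.
\end{align*}
\end{theorem}

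\begin{proof}
Fix $n$ and an integer $s\geq0$. Let $G$ be the set of times $0\leq t<2^s$ with
$2^s\leq\R_n^t(\X,\Y)<2^{s+1}$, and let $I$ be the integer interval
$[-2^{s+1},2^s)$. Write $x(t),y(t)$ for the blocks at time $t$. Let $N(x)$ and
$N'(y)$ be the numbers of $t\in I$ with $x(t)=x$ and with $y(t)=y$,
respectively. For $t\in G$,
$$\R_n^t(\Y|\X)\leq N(x(t)),\qquad\R_n^t(\X|\Y)\leq N'(y(t)).$$
For each $y$, the intervals $(t-\R_n^t(\Y),t]$ with $t\in G$ and $y(t)=y$ are
disjoint subsets of $I$. Hence,
$$\sum_{t\in G}\R_n^t(\Y)\R_n^t(\X|\Y)\leq\sum_y|I|N'(y)=9\cdot4^s.$$
Also, the pairs $(x(t),y(t))$, $t\in G$, are distinct, since a repetition
would give a joint recurrence time smaller than $2^s$. Hence,
$$\sum_{t\in G}\R_n^t(\Y|\X)\R_n^t(\X|\Y)\leq\sum_{x,y}N(x)N'(y)=9\cdot4^s.$$
Let $F$ be either one of these two products at time $0$, divided by
$\R_n(\X,\Y)$. Taking expectations and using stationarity,
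$$\E\big[F\,;\,2^s\leq\R_n(\X,\Y)<2^{s+1}\big]\leq9.$$
Summing over $s<S$ and using~(\ref{eq:S}) and Markov's inequality,
$\PP[F>2^{c_n}]\leq9S2^{-c_n}+n^{-2}$. The Borel-Cantelli lemma now gives $(i)$
and $(iii)$, and $(ii)$ follows by symmetry.
\end{proof}

Part~$(i)$ says that describing $Y_1^n$ first, and then $X_1^n$ given $Y_1^n$,
is never appreciably worse than describing the two together. We will see that
it can be much better.

\subsection{The complete set of inequalities}
\label{s:complete}

Now consider $k$ processes, $\Z=(\X^{(1)},\ldots,\X^{(k)})$. For
$B\subset[k]=\{1,\ldots,k\}$, let $\X^B=(\X^{(i)};i\in B)$, where
$\X^\emptyset$ is constant. For $B\subsetneq C\subset[k]$, write,
$$\R_n(C|B)=\R_n(\X^{C\setminus B}|\X^B),\qquad\R_n(C)=\R_n(C|\emptyset).$$
The {\em recurrence profile} of $\Z$ is the vector,
$$L_n=\big(\log\R_n(C|B)\;;\;B\subsetneq C\subset[k]\big).$$
Distances between such vectors are measured in the maximum norm.

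\begin{definition}[Nested systems]
A {\em nested system} consists of random variables $V_1,\ldots,V_k$ and
$\{W_C\,;\,\emptyset\neq C\subset[k]\}$, on a finite probability space, such
that:
\begin{enumerate}
\item[{\em (N1)}] The nonempty subsets of $[k]$ can be listed as
$C_1,\ldots,C_m$, each after all of its proper subsets, so that $W_{C_{l+1}}$
is a function of $W_{C_l}$ for each $l<m$.
\item[{\em (N2)}] For each $C$, the pair $(V_C,W_C)$ determines the sample
point, where $V_C=(V_i;i\in C)$.
\end{enumerate}
Its {\em profile} is the vector with entries $v(C|B)=H(V_C|V_B,W_C)$. The cone
$\Gamma_k$ is the closure of the set of all positive multiples of such
profiles.
\end{definition}

The sample point should be thought of as a random time, $V_i$ as the block of
$\X^{(i)}$ at that time, and $W_C$ as the same time known only to within the
recurrence time of $\X^C$.

\begin{theorem}\label{t:cone}
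Let $k\geq1$.
\begin{enumerate}
\item[$(a)$] For any stationary and ergodic $k$-tuple of processes,
$${\rm dist}(L_n,\Gamma_k)=O(\log n),\qquad\mbox{a.s.}$$
\item[$(b)$] Suppose $\rho_n/\log n\to\infty$ and $\rho_n/n\to0$. There is a
stationary and ergodic $k$-tuple of ternary processes for which, with
probability~$1$, the set of finite limit points of $\{L_n/\rho_n\}$ is exactly
$\Gamma_k$.
\end{enumerate}
\end{theorem}

Theorem~\ref{t:cone} is proved in Appendix~\ref{a:cone}. It implies the
following dichotomy.

\begin{corollary}\label{c:dich}
Let $\lambda$ be a linear functional on profiles.
\begin{enumerate}
\item[$(a)$] If $\lambda\geq0$ on $\Gamma_k$, then
$\lambda(L_n)\geq-O(\log n)$ a.s., for every stationary and ergodic $k$-tuple.
\item[$(b)$] Otherwise, for any $\rho_n=o(n)$, there is a stationary and
ergodic $k$-tuple such that $\lambda(L_n)\leq-\rho_n$ infinitely often, a.s.
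\end{enumerate}
\end{corollary}

\begin{proof}
Part~$(a)$ is immediate. For~$(b)$, we may assume $\rho_n\geq\sqrt n$. Since
$\Gamma_k$ is a cone it contains a point with $\lambda(v)=-2$, and
Theorem~\ref{t:cone}~$(b)$ applies.
\end{proof}

For pairs the cone can be computed. Denote by $(a,b,t,u,w)$ the coordinates
that correspond to $\R_n(\X)$, $\R_n(\Y)$, $\R_n(\X,\Y)$, $\R_n(\Y|\X)$ and
$\R_n(\X|\Y)$, in this order.

\begin{theorem}\label{t:two}
The cone $\Gamma_2$ consists of all non-negative $(a,b,t,u,w)$ with,
\begin{equation}\label{eq:G2}
b+w\leq t,\qquad a+u\leq t,\qquad u+w\leq t.
\end{equation}
Therefore, for $k=2$, case~$(a)$ of Corollary~\ref{c:dich} occurs exactly for
the non-negative combinations of the inequalities~{\em (\ref{eq:G2})} and
$a,b,t,u,w\geq0$.
\end{theorem}

\begin{proof}
In a nested system, $W=W_{\{1,2\}}$ is a function of $W_{\{1\}}$, so that,
$$a+u=H(V_1|W_{\{1\}})+H(V_2|V_1,W)\leq H(V_1|W)+H(V_2|V_1,W)=t.$$
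Similarly $b+w\leq t$. Also $w=H(V_1|V_2,W)\leq H(V_1|W)=t-u$.

For the converse it suffices to consider integer points with $t\geq1$. Let
$\mathbb F$ be a finite field with at least $3t$ elements. Choose $3t$
Vandermonde vectors $e_i,f_i,g_i\in\mathbb F^t$, $1\leq i\leq t$, so that any
$t$ of them are linearly independent. Give $\mathbb F^t$ the uniform
distribution, take $W$ constant, and let $V_1,V_2,W_{\{1\}},W_{\{2\}}$ be the
quotient maps by the subspaces,
$$\langle e_1,\ldots,e_u\rangle,\quad\langle f_1,\ldots,f_w\rangle,\quad
\langle g_1,\ldots,g_a\rangle,\quad\langle g_1,\ldots,g_b\rangle,$$
respectively. The last two are nested, which gives (N1). By~(\ref{eq:G2}),
each of the maps $(V_1,W_{\{1\}})$, $(V_2,W_{\{2\}})$ and $(V_1,V_2)$ has
trivial kernel, which gives (N2). The profile of this system is
$(a,b,t,u,w)\log|\mathbb F|$. The last assertion follows from Farkas' lemma.
\end{proof}

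\noindent{\bf Remarks.}
\begin{enumerate}
\item
The point $(0,0,2,0,1)\in\Gamma_2$ violates each of $w\leq a$, $t\leq a+b$ and
$t\leq b+w$. So ``conditioning reduces description length,'' subadditivity, and
the second half of the chain rule can all fail infinitely often by any $o(n)$
amount.
\item
Among unconditional recurrence times, the only linear laws are those implied
by the trivial bounds $1\leq\R_n(B)\leq\R_n(C)$, for $B\subset C$. Indeed, let
$f\geq0$ be any monotone integer-valued function of nonempty sets $C$. Take the
sample point to be $f([k])$ fair bits, let each $V_i$ be the sample point
itself, and let $W_C$ omit its last $f(C)$ bits. Listing the sets by the value
of $f$, and then by size, gives a nested system with $v(C|\emptyset)=f(C)$.
\item
With conditional recurrence times, on the other hand, every information
inequality has a valid form. Put,
$$\widehat H_n(B)=\log\R_n([k])-\log\R_n([k]\,|B),$$
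where $\R_n([k]\,|[k])=1$. In a nested system this expression corresponds to
$H(V_B|W_{[k]})$. So if $\sum_B\lambda_BH(V_B)\geq0$ for all finite-valued
random variables, then $\sum_B\lambda_B\widehat H_n(B)\geq-O(\log n)$ a.s.
This includes non-Shannon inequalities such as that of Zhang and Yeung
\cite{ZY}.
\end{enumerate}

\section{The Cost of Side Information}
\label{s:cost}

In this section we determine how badly conditioning and the chain rule can fail
at all large blocklengths simultaneously. Recall the sequence $\{T_j\}$
from~(\ref{eq:tower}).

\subsection{A universal approximation}

We first show that the approximation of $\log\R_n(\X|\Y)$ by the conditional
information density survives, in a weak quantitative form, for every ergodic
pair. The proof is a finite-memory version of the familiar argument that a
recurrence time is a code given the past \cite{WZ,OW,K98,GK}. Whatever LZ gains
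at blocklength $n$ must appear as a drop in conditional entropy by the time the
memory is exponential in $n$, and the total drop is finite.

\begin{theorem}\label{t:approx}
For any stationary and ergodic pair $(\X,\Y)$:
$$\sum_{j\geq0}\;\max_{T_j\leq n<T_{j+1}}\frac1n\,
\E\Big|\log\R_n(\X|\Y)+\log P(X_1^n|Y_1^n)\Big|<\infty.$$
\end{theorem}

\begin{proof}
Write $\Z=(\X,\Y)$, $R=\R_n(\X|\Y)$ and $D=\log[RP(X_1^n|Y_1^n)]$.
By~(\ref{eq:kac}) and Jensen's inequality, $\E D^+\leq\log(1+\E2^D)=1$.
Therefore,
\begin{equation}\label{eq:D}
\E|D|=2\E D^+-\E D\leq2+H(X_1^n|Y_1^n)-\E\log R.
\end{equation}
The non-negative integer $\lfloor\log R\rfloor$ has mean at most $n\log q$, and
hence entropy $O(\log n)$. It follows that $H(R)\leq\E\log R+O(\log n)$.

Let $N=q^{2n}$. Except on an event of probability at most $q^{-n}$, we have
$\R_n(\Z)\leq N$. In that case $X_1^n$ can be recovered from
$(R,Y_1^n,Z_{1-N}^0)$, by finding the $R$th $\Y$-match $r$ and setting
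$X_t=X_{t-r}$ successively for $t=1,\ldots,n$. By Fano's inequality,
$$H(X_1^n|Y_1^n,Z_{1-N}^0)\leq H(R)+O(1)\leq\E\log R+O(\log n).$$
Substituting in~(\ref{eq:D}), and writing $h_i=H(Z_{i+1}|Z_1^i)$,
$$\E|D|\leq I(Z_1^n;Z_{1-N}^0)+O(\log n)
=\sum_{i=0}^{n-1}(h_i-h_{N+i})+O(\log n).$$
The sequence $\{h_i\}$ is nonincreasing and lies in $[0,\log q]$. If $j$ is
large and $T_j\leq n<T_{j+1}$, then $T_{j-1}\leq\log n$ and $N+n\leq T_{j+3}$.
Bounding the terms with $i<T_{j-1}$ by $\log q$, we get,
$$\frac1n\E|D|\leq h_{T_{j-1}}-h_{T_{j+3}}+O\Big(\frac{\log T_j}{T_j}\Big),$$
which is summable in $j$.
\end{proof}

\subsection{The critical rate}

Define the {\em side information penalty} and the {\em chain rule defect} as,
\begin{align*}
\Pi_n&=\log\R_n(\X|\Y)-\log\R_n(\X),\\
\Delta_n&=\log\R_n(\X,\Y)-\log\R_n(\X)-\log\R_n(\Y|\X).
\end{align*}

\begin{theorem}\label{t:star}
Let $\{\epsilon_n\}$ be a positive, nonincreasing sequence.
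\begin{enumerate}
\item[$(a)$] If $\sum_j\epsilon_{T_j}=\infty$, then for any stationary and
ergodic pair $(\X,\Y)$:
$$\liminf_{n\to\infty}\frac{\Pi_n^++|\Delta_n|}{n\epsilon_n}=0,
\qquad\mbox{a.s.}$$
\item[$(b)$] If $\sum_j\epsilon_{T_j}<\infty$, then there is a stationary and
ergodic source $\X$ on four letters, with positive entropy rate, such that,
when $\Y$ consists of independent fair bits and is independent of $\X$:
$$\Pi_n\geq n\epsilon_n\quad\mbox{and}\quad\Delta_n\geq n\epsilon_n,
\qquad\mbox{eventually a.s.}$$
\end{enumerate}
\end{theorem}

\begin{proof}
Part~$(b)$ is proved in Appendix~\ref{a:star}. For~$(a)$, replace each
description length by the corresponding information density. Then $\Delta_n$
becomes zero, and $\Pi_n$ becomes $\log[P(X_1^n)/P(X_1^n|Y_1^n)]$. The last
ratio has mean at most~1, so the positive part of its logarithm also has mean
at most~1. Theorem~\ref{t:approx} bounds the error of each replacement, with
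constant side information for the unconditional terms. Therefore,
$$\sum_j\frac{\Pi_{T_j}^++|\Delta_{T_j}|}{T_j}$$
has finite mean, and it is a.s.\ finite. Comparison with
$\sum_j\epsilon_{T_j}$ gives the result.
\end{proof}

\noindent{\bf Remarks.}
\begin{enumerate}
\item
If $\epsilon_n=(\log^*n)^{-\theta}$ for $n\geq2$, with $\theta>0$, then
$\epsilon_{T_j}=j^{-\theta}$. So a penalty of $n/(\log^*n)^\theta$ bits at all
large blocklengths is possible exactly when $\theta>1$. This is far larger than
the $\sqrt{n\log\log n}$ fluctuations found in \cite{GK} under mixing
conditions.
\item
In part~$(b)$, independence and~(\ref{eq:kac}) give
$\log\R_n(\X|\Y)\leq-\log P(X_1^n)+O(\log n)$ a.s. So without side
information, LZ beats the information density by at least
$n\epsilon_n-O(\log n)$ bits. This is consistent with the pointwise converse in
\cite{GK}, which concerns compressors that do not see the past. The side
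information forces the search into the remote past, where this advantage is
lost.
\end{enumerate}

\appendix

\section*{Appendices}

\section{The Cone of Recurrence Profiles}
\label{a:cone}

\noindent{\bf Proof of Theorem~\ref{t:cone}~$(a)$.}
Fix $n\geq2$, and let $S$ be as in~(\ref{eq:S}). Write $x_B(t)$ for the block of
$\X^B$ at time $t$, and $L_n^t$ for the recurrence profile at time $t$. An
{\em $s$-interval} is an integer interval of the form $[i2^s,(i+1)2^s)$. Define,
\begin{align*}
D_{B,s}(t)&=\#\{t'\mbox{ in the $s$-interval of }t\;:\;x_B(t')=x_B(t)\},\\
N_B(t,r)&=\#\{t'\in(t-r,t]\;:\;x_B(t')=x_B(t)\}.
\end{align*}
For $B\subsetneq C$ the lag $\R_n^t(C)$ is itself an $\X^B$-match, so
$\R_n^t(C|B)=N_B(t,\R_n^t(C))$.

Call $t\in[0,2^S)$ {\em regular} if $\R_n^t([k])<2^S$ and, for all $B$ and all
$0\leq s<S$,
\begin{equation}\label{eq:reg}
N_B(t,2^s)\geq n^{-3}D_{B,s}(t),\qquad N_B(t,2^{s+1})\leq n^3D_{B,s}(t).
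\end{equation}
Fix $B$, $s$, and an $s$-interval. At the $i$th appearance of a block in this
interval we have $N_B(t,2^s)\geq i$. So the first bound fails for at most a
fraction $n^{-3}$ of its times. Next, let $D^*(x)$ count the appearances of $x$
in this interval and the two before it. If the second bound fails at $t$, then
$D_{B,s}(t)<n^{-3}D^*(x_B(t))$. So it fails at no more than
$n^{-3}\sum_xD^*(x)=3n^{-3}2^s$ times. Together with~(\ref{eq:S}), this shows
that the expected fraction of irregular times is $O(n^{-2})$.

For regular $t$, writing $s_C=\lfloor\log\R_n^t(C)\rfloor$, the
bounds~(\ref{eq:reg}) give,
\begin{equation}\label{eq:dyadic}
\big|\log\R_n^t(C|B)-\log D_{B,s_C}(t)\big|\leq3\log n.
\end{equation}
Group the regular times according to the integer parts of all the entries of
$L_n^t$. There are at most $S^{3^k}$ groups. Discard those with fewer than
$\delta2^S$ elements, where $\delta=n^{-2}S^{-3^k}$. This removes at most a
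further fraction $n^{-2}$ of the times.

Now fix the realisation of $\Z$ and a remaining group $\Omega$. The integers
$s_C$ are constant on $\Omega$. Let $\tau$ be uniform on $\Omega$, let
$V_i=x_{\{i\}}(\tau)$, and let $W_C$ be the $s_C$-interval containing $\tau$.
Since $s_C$ is monotone in $C$, listing the sets by $s_C$, and then by size,
gives (N1). If two times $t<t'$ in $\Omega$ had the same value of $(V_C,W_C)$,
then $\R_n^{t'}(C)\leq t'-t<2^{s_C}$, which is impossible. So (N2) also holds.

Let $v$ be the profile of this nested system. For given $B\subsetneq C$, write
$D=D_{B,s_C}(\tau)$, and let $D'\leq D$ be the same count restricted to times in
$\Omega$. By (N2),
$$v(C|B)=H(\tau|V_B,W_C)=\E_\tau\log D'.$$
Summing over the values of $(V_B,W_C)$ gives
$\E_\tau[D/D']\leq2^S/|\Omega|\leq1/\delta$. Hence, by Jensen's inequality,
$$0\leq\E_\tau\log D-v(C|B)\leq\log(1/\delta).$$
Combining this with~(\ref{eq:dyadic}), every $t\in\Omega$ satisfies,
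$$\|L_n^t-v\|\leq1+3\log n+\log(1/\delta)\leq c\log n,$$
for a constant $c=c(k,q)$. So the expected fraction of times $t\in[0,2^S)$ with
${\rm dist}(L_n^t,\Gamma_k)>c\log n$ is $O(n^{-2})$. By stationarity this
expected fraction equals $\PP[{\rm dist}(L_n,\Gamma_k)>c\log n]$, and the
Borel-Cantelli lemma completes the proof.
\qed

\medskip

For part~$(b)$ we first realise a profile within a finite word whose letters
are $k$-tuples. The recurrence profile at a position of such a word is defined
as before, with blocklength~1, provided the letter there has appeared earlier
in the word.

\begin{lemma}\label{l:word}
Let $v$ be a positive multiple of the profile of a nested system, and let
$\eta>0$. For all large $\rho$ there is a word whose letters are $k$-tuples of
binary strings of a common length $O(\rho)$, such that, at a fraction at least
$1-\eta$ of its positions, the recurrence profile is defined and lies within
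$\eta\rho$ of $\rho v$.
\end{lemma}

\begin{proof}
Suppose $v$ is $\beta$ times the profile of a system on $\Omega$, and let
$N=\lceil\beta\rho\rceil$. Let $\Omega_N\subset\Omega^N$ be a type class whose
type tends to the distribution on $\Omega$ as $N\to\infty$. Apply all the $V_i$
and $W_C$ coordinatewise, so that (N1) and (N2) hold on $\Omega_N$. By the
standard estimate for conditional type classes, every level set of $(V_B,W_C)$
in $\Omega_N$ has size $2^{\rho v(C|B)+o(\rho)}$.

Fix an integer $K\geq m/\eta$. The positions of the word are the tuples
$(\omega,a_1,\ldots,a_m)$ in $\Omega_N\times[K]^m$, ordered lexicographically
according to,
$$\big(W_{C_m}(\omega),a_m,W_{C_{m-1}}(\omega),a_{m-1},\ldots,
W_{C_1}(\omega),a_1,\omega\big).$$
The $i$th component of the letter at this position consists of $V_i(\omega)$
and of those counters $a_l$ for which $i\notin C_l$. It can be written with
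$O(\rho)$ bits.

Consider a position where every $a_l\geq2$. These form a fraction at least
$1-\eta$ of all positions. Fix $C=C_l$, and let $J$ be the segment of positions
that agree with the given one in the above list, up to and including $a_l$. By
(N1), $J$ is the product of a level set of $W_C$ with the range of
$(a_1,\ldots,a_{l-1})$.

The $C$-components of the letters in $J$ are all distinct. Indeed, they
determine $\omega$ by (N2), and they include $a_{l'}$ for each $l'<l$, because
$C\not\subset C_{l'}$. On the other hand they do not include $a_l$, so the
segment just before $J$, in which $a_l$ is smaller by one, carries the same
sequence of $C$-components. Therefore the first $C$-match is at lag exactly
$|J|$. For $B\subsetneq C$, the number of $B$-matches up to that lag is the
number of positions in $J$ with the given $B$-components. This lies between $1$
and $K^m$ times the size of a level set of $(V_B,W_C)$, and the result follows.
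\end{proof}

\noindent{\bf Proof of Theorem~\ref{t:cone}~$(b)$.}
We use a construction of Toeplitz type \cite{JK}. Choose positive multiples
$v_1,v_2,\ldots$ of profiles of nested systems, such that every point of
$\Gamma_k$ is a limit point of $\{v_j\}$. We define $k$-tuples $z^{(j)}$ of
two-sided sequences over $\{0,1,*\}$, with periods $Q_j$, starting from
$z^{(0)}\equiv0$ and $Q_0=1$.

At stage $j$, let $n=n_j$ be a large multiple of $2Q_{j-1}$, and take the word
of Lemma~\ref{l:word} with $v=v_j$, $\eta=2^{-j}$ and $\rho=\rho_n$. Divide the
integers into {\em frames} of length $n/2$, and group them into {\em stretches}
of $2^{j+1}$ frames. Assign the letters of the word to the stretches
periodically. In the $i$th sequence of $z^{(j-1)}$, overwrite the beginning of
each frame with a {\em header}. The header consists of $Q_{j-1}$ stars, then the
number of the frame within its stretch written with $j+1$ bits, and then the
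$i$th component of the letter. This defines $z^{(j)}$, and $Q_j$ is $2^jn$
times the length of the word. Since $\log n=o(\rho_n)$ and $\rho_n=o(n)$, we
can choose $n$ so that,
\begin{equation}\label{eq:header}
\mbox{header length}+2Q_{j-1}+1\leq2^{-j-1}n,\qquad
\log(2^jn)\leq2^{-j}\rho_n.
\end{equation}

No sequence in $z^{(j-1)}$ has $Q_{j-1}$ consecutive stars. So in $z^{(j)}$, a
bit preceded by $Q_{j-1}$ stars must be the first bit of a new header. Every
block of length $n$ contains a whole header. Consequently, in each of the $k$
sequences, two such blocks can agree only if their lag is a multiple of the
stretch length $2^jn$. If one of them lies within a single stretch, then at
such lags they agree exactly when the corresponding components of the two
letters agree. For a block within a stretch, the recurrence times are thus
those of the word, except that the unconditional ones are multiplied by $2^jn$.
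It follows that, at all but a fraction $2^{1-j}$ of the times, the recurrence
profile of $z^{(j)}$ is within $2^{1-j}\rho_n$ of $\rho_nv_j$.

Let $\omega$ be Haar distributed on the inverse limit of the groups
$\mathbb Z/Q_j\mathbb Z$, and put $Z_t^{(j)}=z^{(j)}(\omega+t)$.
By~(\ref{eq:header}), $\Z^{(j)}$ and $\Z^{(j-1)}$ differ somewhere in
$[-Q_{j-1},Q_{j-1}]$ with probability at most $2^{-j}$. So, with probability~1,
$\Z=\lim_j\Z^{(j)}$ exists and agrees with $\Z^{(j)}$ on $[-Q_j,Q_j]$ for all
large $j$. The two then have the same recurrence profile at blocklength $n_j$.
The process $\Z$ is a factor of the ergodic rotation $\omega\mapsto\omega+1$,
so it is stationary and ergodic. By the Borel-Cantelli lemma,
$\|L_{n_j}/\rho_{n_j}-v_j\|\to0$ a.s. Hence every point of $\Gamma_k$ is a
limit point, and by part~$(a)$ there are no others.
\qed

\section{A Source Hurt by Independent Side Information}
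\label{a:star}

Here we prove Theorem~\ref{t:star}~$(b)$. The source is built from infinitely
many interleaved layers. Each layer displays the values of a polynomial whose
coefficients change on exponentially increasing time scales. At every large
blocklength, one layer has most of its relevant coefficients frozen over the
time $\R_n(\X)$, but not over the time needed for $Y_1^n$ to recur.

\subsection{The construction}

We first choose powers of two, $1/4=p_1\geq p_2\geq\cdots$, such that,
\begin{equation}\label{eq:p}
\sum_ip_i=1,\qquad p_{i-1}\leq2p_i\;\mbox{ for all }i\geq2,\qquad
p_i\geq20\epsilon_{T_{i-1}}\;\mbox{ for all large }i.
\end{equation}
To do so, round the numbers $20\epsilon_{T_{i-1}}$ up to powers of two, and cap
them at a power of two so small that their sum is less than $1/2$. Add to this
list the terms $1/4,1/8,\ldots$, and then the terms of a binary expansion of
the amount still needed to make the sum equal to~1. Finally, sort the list.

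Let $\mathbb Z_2$ denote the 2-adic integers, and let $d_e(z)$, $e\geq0$, be
the binary digits of $z\in\mathbb Z_2$. By Kraft's theorem \cite{CT}, there are
disjoint residue classes,
$$\Lambda_i=a_i+p_i^{-1}\mathbb Z_2,\qquad0\leq a_i<1/p_i,$$
and their union has full Haar measure. We call these the {\em layers}. Put
$M_i=T_i^6$ and $Q_i=M_i/p_i$, so that the $Q_i$ are increasing powers of two.
For $z\in\Lambda_i$, define the integer $0\leq u(z)<M_i$ by
$z\equiv a_i+u(z)/p_i\pmod{Q_i}$, and call $(i,u(z))$ the {\em cell} of $z$.
Take independent fair bits $w_{i,u}$, one for each cell, and define,
$$\varphi(z)=w_{i,u(z)}+\sum_{s=0}^{M_i-1}d_{a_i+s/p_i}(z)\binom{u(z)}{s}
\pmod2,\qquad z\in\Lambda_i,$$
with $\varphi=0$ outside the layers. Note that different layers use disjoint
sets of digits as coefficients.

Let $\omega$ be Haar distributed on $\mathbb Z_2$, let $\{U_t\}$ be independent
and identically distributed bits with entropy $1/4$, and let $\{Y_t\}$ be
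independent fair bits. Take these and $w$ to be mutually independent, and set,
$$\xi_t=\varphi(\omega+t),\qquad X_t=(\xi_t,U_t).$$
For each fixed $w$, the process $\{\xi_t\}$ is a factor of an ergodic rotation.
Therefore $(\X,\Y)$ is stationary and ergodic, and $\X$ has entropy rate $1/4$.
By Fubini's theorem, it suffices to prove the result with $w$ random.

For large $n$, define $j=j(n)$ by $T_{j-1}^2<n\leq T_j^2$, and let
$\bar p_j=\sum_{i>j}p_i$. Since $T_i\geq2^i$ and $p_j\geq2^{-j-1}$, we have,
\begin{equation}\label{eq:sizes}
\begin{gathered}
2^j\leq4\log n,\qquad p_j\geq\frac1{8\log n},\qquad M_{j-2}\leq(\log n)^6,\\
n^3\leq M_j\leq Q_j\leq2^{7\sqrt n},\qquad Q_{j+2}>2^{3n}.
\end{gathered}
\end{equation}
Let $E_n$ be the event that $\omega+1,\ldots,\omega+n$ share all their digits of
index at least $\log Q_j$. Then $\PP(E_n^c)\leq n/Q_j\leq n^{-2}$. So, with
probability~1, for all large $n$,
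\begin{equation}\label{eq:typ}
E_n\mbox{ occurs}\qquad\mbox{and}\qquad-\log P(U_1^n)\leq0.26\,n.
\end{equation}
All description lengths will be compared with,
$$A_n=-\log P(U_1^n)+(p_j+\bar p_j)n.$$

\subsection{Recurrence without side information}

\begin{lemma}\label{l:upper}
With probability~$1$, $\;\log\R_n(\X)\leq A_n-0.1\,p_jn+O(\sqrt n)$.
\end{lemma}

\begin{proof}
Fix $w$, $\omega$, and an integer $\sigma$ with $\log Q_j\leq\sigma\leq0.3n$.
Split the time axis into windows of length $2^\sigma$, on each of which the
digits of $\omega+t+1$ of index at least $\sigma$ are constant. We count the
blocks $\xi_{t+1}^{t+n}$, as $t$ ranges over those times in one window for which
$E_n$ holds with $\omega+t$ in place of $\omega$.

There are $Q_j$ choices for $\omega+t+1$ modulo $Q_j$. This residue determines
which sites of the block belong to layers $1,\ldots,j$, and it determines their
cells. It also determines the digits of index less than $\log Q_j$ at every
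site, and the other digits are constant along the block. So the symbols in
layers $1,\ldots,j$ are determined once we also specify those digits of
$\omega+t+1$, of index less than $\sigma$, that these layers use as
coefficients. Their number is at most,
$$(p_{j-1}+p_j)\sigma+2+\sum_{i\leq j-2}M_i\leq0.9\,p_jn+2+j(\log n)^6.$$
At most $\bar p_jn+j$ sites remain. By~(\ref{eq:sizes}), for large $n$ there are
therefore at most $2^\mu$ blocks, where $\mu=(\bar p_j+0.9\,p_j)n+8\sqrt n$.

For an integer $0\leq b\leq0.26n+1$, take $\sigma=\lceil b+\mu+3\log n\rceil$.
This is in the permitted range for large $n$, because $\mu=o(n)$. Consider the
event,
$$E_n\cap\{-\log P(U_1^n)\leq b\}\cap\{\R_n(\X)>2^\sigma\}.$$
The times in one window at which the shifted event occurs have distinct
$\X$-blocks, so there are at most $2^{b+\mu}$ of them. By the ergodic theorem,
the event has probability at most $2^{b+\mu-\sigma}\leq n^{-3}$. Summing over
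$b$, and using the Borel-Cantelli lemma and~(\ref{eq:typ}), gives the result.
\end{proof}

\subsection{Recurrence with side information}

\begin{lemma}\label{l:match}
For all large $n$ and all integers $n\leq\kappa\leq3n$, almost surely on $E_n$:
$$\sum_{r=1}^{2^\kappa}\PP\big[\xi_{1-r}^{n-r}=\xi_1^n\,\big|\,\omega\big]
\leq65\cdot2^{\kappa-(p_j+\bar p_j)n+j}.$$
\end{lemma}

\begin{proof}
Fix $\omega\in E_n$ such that every $\omega+t$ lies in a layer. Let $m_i$ be the
number of $t\in[1,n]$ with $\omega+t\in\Lambda_i$. Then
$m_i\leq\lceil p_in\rceil$, so that,
$$m:=\sum_{i\geq j}m_i\geq(p_j+\bar p_j)n-j.$$
For a given lag $r$, we treat the layers $i\geq j$ in two different ways,
according to whether $Q_i$ divides~$r$.

First consider all sites $t\in[1,n]$ in layers $i\geq j$ with $Q_i\nmid r$.
Their cells are distinct, since $Q_i>n$. For each such $t$, draw an edge from
the cell of $\omega+t$ to the cell of $\omega+t-r$. There are no loops, and every
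out-degree is at most~1. If the edge for $t$ ends at the cell of another such
site $t'$, then $t-t'\equiv r\pmod{Q_j}$. Since $Q_j>2n$, the difference $t-t'$
is the same nonzero integer for all such edges. So there is no directed cycle,
and the graph is a forest. The equation $\xi_t=\xi_{t-r}$ prescribes the sum of
the two bits $w$ at the ends of an edge. These equations are therefore linearly
independent, and they all hold with probability,
\begin{equation}\label{eq:pad}
\prod_{i\geq j\,:\,Q_i\nmid r}2^{-m_i}.
\end{equation}
In particular, the lags with $Q_j\nmid r$ contribute at most $2^{\kappa-m}$ to
the sum.

For the remaining lags, the largest $l$ with $Q_l\mid r$ is either $j$ or $j+1$,
by~(\ref{eq:sizes}). Fix $l$ and write $Q_l=2^v$; we may assume $v\leq\kappa$.
Since $E_n$ holds and $Q_j\mid r$, the digit differences,
$$\delta_e=d_e(\omega+t)+d_e(\omega+t-r)\pmod2,$$
do not depend on $t\in[1,n]$. In a layer $i$ with $j\leq i\leq l$, the points
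$\omega+t$ and $\omega+t-r$ have the same cell. So, whatever $w$ is, a match
requires,
\begin{equation}\label{eq:lin}
\sum_{s=0}^{M_i-1}\delta_{a_i+s/p_i}\binom us=0\pmod2,
\end{equation}
for $m_i$ consecutive values of $u$. The square matrix $\big(\binom us\big)$,
for these $u$ and for $0\leq s<m_i$, has determinant~1, as is seen by taking
successive differences of its rows. At most $p_iv+1$ of its columns correspond
to digits of index less than $v$, and at most one to a digit of index $n$ or
more. Since different layers use different digits, the equations~(\ref{eq:lin})
for $j\leq i\leq l$ have rank at least,
$$\sum_{i=j}^l(m_i-p_iv-2)\geq\sum_{i=j}^lm_i-v-4,$$
in the variables $\{\delta_e\,;\,v\leq e<\kappa\}$.

These variables determine $r$ among the multiples of $2^v$ in $[1,2^\kappa]$.
Moreover, as $r$ ranges over $[1,2^\kappa]$, the sequence
$\{\delta_e\,;\,e\geq\kappa\}$ takes at most two values. So the number of such
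lags satisfying~(\ref{eq:lin}) is at most,
$$2\cdot2^{\kappa-v}\cdot2^{v+4}\prod_{i=j}^l2^{-m_i}
=32\cdot2^\kappa\prod_{i=j}^l2^{-m_i}.$$
Multiplying by~(\ref{eq:pad}), each of the two values of $l$ contributes at most
$32\cdot2^{\kappa-m}$. Adding the three contributions completes the proof.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{t:star}~$(b)$.}
Condition on values of $\omega$ and $U_1^n$ that satisfy~(\ref{eq:typ}), and let
$\kappa=\lfloor n+A_n-3\log n\rfloor$. For large $n$ we have
$n+2\log n\leq\kappa\leq3n$. Every lag is a $\Y$-match with probability
$2^{-n}$, and every lag $r>n$ is a match for $\{U_t\}$ with conditional
probability $P(U_1^n)$. By independence and Lemma~\ref{l:match},
\begin{align*}
\PP\big[\R_n(\X,\Y)\leq2^\kappa\,\big|\,\omega,U_1^n\big]
&\leq n2^{-n}+65\cdot2^{\kappa-n-A_n+j}\\
&\leq n2^{-n}+65\cdot2^jn^{-3},
\end{align*}
which is summable by~(\ref{eq:sizes}). Next let
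$\nu=\lfloor2^{\kappa-n}/n^2\rfloor$. By Kac's theorem, the $\nu$th $\Y$-match
has mean $\nu2^n$, so it exceeds $2^\kappa$ with probability at most $n^{-2}$.
Therefore, eventually a.s., $\R_n(\X,\Y)>2^\kappa$ and $\R_n(\X|\Y)>\nu$. That
is, with probability~1,
$$\log\R_n(\X,\Y)\geq n+A_n-O(\log n),\qquad
\log\R_n(\X|\Y)\geq A_n-O(\log n).$$
Also, $\R_n(\Y|\X)$ has mean $2^n$ by~(\ref{eq:kac}), so
$\log\R_n(\Y|\X)\leq n+2\log n$ eventually a.s. Combining these three bounds
with Lemma~\ref{l:upper},
$$\min\{\Pi_n,\Delta_n\}\geq0.1\,p_jn-O(\sqrt n),\qquad\mbox{a.s.}$$
By~(\ref{eq:sizes}) the right-hand side is eventually at least $p_jn/20$, and
by~(\ref{eq:p}) this is at least $n\epsilon_{T_{j-1}}\geq n\epsilon_n$, as
required.
\qed

\end{document}
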